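# A short derivation of $O(T^3)$ and $O(T^2)$ algorithms for the capacitated lot sizing problem with minimum order quantities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the single-item lot sizing problem in which total inventory over $T$ periods is minimized under a constant capacity and a constant minimum order quantity, without set-up costs or backlogging. Okhrin and Richter gave an $O(T^3)$ algorithm for it. We derive their bound from one exchange argument and one recursion, with no decomposition into sub-problems and no search for switching periods. A second exchange argument leaves at most $8(T+1)$ states per period, so that the same recursion needs only $O(T^2)$ arithmetic operations. We also give a direct proof of their optimality criterion for a feasible switching period, in the setting where inventories before that period are positive.

**Keywords:** capacitated lot sizing; minimum order quantity; cumulative production; exchange argument; dynamic programming

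## 1 Introduction

This paper deals with the single-item capacitated lot sizing problem (CLSP) under a minimum order quantity (MOQ). Each period is either idle or yields a lot of size between a lower bound $L$ and a capacity $U$. The lower bound takes the place of a set-up cost in discouraging small lots (Anderson and Cheah, 1993). When the bounds and the unit costs are constant, the task is to meet demand with the least total inventory.

For constant capacity and no MOQ, Florian and Klein (1971) obtained an $O(T^4)$ algorithm, and van Hoesel and Wagelmans (1996) reached $O(T^3)$ under linear holding costs. Okhrin and Richter (2010) gave an $O(T^3)$ algorithm for the model studied here. Their derivation characterizes solvability, splits the horizon into minimal sub-problems and enumerates the periods in which minimum lots may give way to maximum lots. Two recursions for lot numbers then provide an explicit plan for each such period, together with an optimality criterion and a cost formula.

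Later work has mostly addressed wider models. Hellion et al. (2012) allow concave costs, and Park and Klabjan (2015) allow time-dependent MOQs. With both a capacity and an MOQ, the algorithm of Ou (2017) for piecewise linear production costs takes $O(T^4\log T)$ time and that of Papadopoulos (2024) takes $O(T^4)$. Closest to our method is dynamic programming over cumulative production levels, used by Kırca (1990) and developed for general production bounds by Mehiri et al. (2026). The latter authors process each period in time linear in the number of sorted levels. Their levels combine multiples of $L$ with multiples of $U$, which for our model gives $O(T^3)$ levels and again $O(T^4)$ time.

We make three contributions. The first is a short, self-contained proof of the $O(T^3)$ bound, consisting of Lemma 1 and Theorem 2(a). It applies the exchange used by Okhrin and Richter across a single period, which shows that multiples of $L$ and $U$ never need to be combined. The second is a bound on optimal inventories that lowers the running time to $O(T^2)$; we are not aware of an earlier quadratic algorithm for this model. The third is a direct proof of the optimality criterion of Okhrin and Richter (their Theorem 1), under the positive-inventory convention that their own proof uses.

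Section 2 states the model, and Section 3 locates the production levels of optimal plans. Section 4 treats the optimality criterion and is independent of the algorithm, which follows in Section 5. Section 6 works through an example and Section 7 concludes. The lemmas and theorems are proved in the Appendix, without appeal to earlier results.

## 2 Problem Formulation

Let demands $d_1,\dots,d_T\ge 0$ and bounds $0<L\le U$ be given. With production quantities $X_j$ and end-of-period inventories $I_j$, the problem is

$$
\begin{aligned}
\min\ &\sum_{j=1}^T I_j\\
&I_j=I_{j-1}+X_j-d_j\ge 0,\qquad X_j\in\{0\}\cup[L,U],\qquad j=1,\dots,T,\\
&I_0=I_T=0.
\end{aligned}
\tag{1}
$$

A positive $X_j$ is called a *lot*. We write $d_{ij}=d_i+\dots+d_j$ and $D_j=d_{1j}$, and we call $P_j=X_1+\dots+X_j$ the *level* in period $j$. Empty sums are zero. Since $I_j=P_j-D_j$, a plan is feasible exactly when

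$$
P_0=0,\qquad P_T=D_T,\qquad P_j\ge D_j,\qquad P_j-P_{j-1}\in\{0\}\cup[L,U],\qquad j=1,\dots,T.
\tag{2}
$$

The feasible set is compact, so an optimal plan exists whenever a feasible one does. Solvability need not be tested beforehand, because the algorithm decides it. Running times count comparisons and arithmetic operations, including rounding down, which Okhrin and Richter also use.

## 3 Properties of Optimal Solutions

Postponing production lowers inventory. Hence an optimal plan never carries stock from a lot that could shrink to a later lot that could grow. This alone confines the levels to a set of size $O(T^2)$.

**Lemma 1 (candidate levels).** *All levels of an optimal plan for (1) belong to*

$$
G=\{D_i+kL,\ D_i-kU:\ i,k=0,1,\dots,T\}.
$$

No further structure is needed for the cubic bound. For the quadratic bound we show that only a narrow range of levels matters in each period. Define

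$$
R_T=D_T,\qquad R_{j-1}=\max\{D_{j-1},\,R_j-U\},\qquad j=T,\dots,1.
$$

This is the familiar device of moving demand in excess of capacity to earlier periods (see Bitran and Yanasse, 1982). The definition gives

$$
R_j\ge D_j,\qquad 0\le R_j-R_{j-1}\le U.
\tag{3}
$$

**Lemma 2 (corridor).** *Every optimal plan for (1) satisfies $R_j\le P_j<R_j+4L$ for all $j$.*

## 4 Solution for a Given Switching Period

Consider periods $i,\dots,t$ with $I_{i-1}=I_t=0$, and fix a *switching period* $s$ with $i\le s\le t$. The auxiliary problem of Okhrin and Richter minimizes $I_i+\dots+I_t$ subject to the inventory balance and

$$
\begin{aligned}
&X_j\in\{0,L\}, && I_j>0, && i\le j<s,\\
&L\le X_s<U, && I_s\ge 0,\\
&X_j\in\{0,U\}, && I_j\ge 0, && s<j\le t.
\end{aligned}
\tag{4}
$$

We call $s$ *feasible* if some plan satisfies (4). The condition $I_j>0$ reflects their restriction to minimal sub-problems, in which intermediate inventories are positive. Their proofs use it, although their displayed formulation has $I_j\ge0$. The note below covers that version as well.

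Put $m_j=1+\lfloor d_{ij}/L\rfloor$. Their lot numbers, written in the form used in their proofs, are $K_{t+1}=k_{i-1}=0$ and

$$
\begin{aligned}
K_j&=\min\{K_{j+1}+1,\ \lfloor d_{jt}/U\rfloor\}, && s<j\le t,\\
k_{s-1}&=\max\bigl\{m_{s-1},\ 1+\lfloor (d_{it}-(K_{s+1}+1)U)/L\rfloor\bigr\}, && \text{if } s>i,\\
k_j&=\max\{m_j,\ k_{j+1}-1\}, && i\le j<s-1.
\end{aligned}
\tag{5}
$$

These numbers define the plan

$$
\hat X_j=
\begin{cases}
(k_j-k_{j-1})L, & i\le j<s,\\
d_{it}-k_{s-1}L-K_{s+1}U, & j=s,\\
(K_j-K_{j+1})U, & s<j\le t.
\end{cases}
\tag{6}
$$

Its inventories are $\hat I_j=k_jL-d_{ij}$ for $j<s$ and $\hat I_j=d_{j+1,t}-K_{j+1}U$ for $j\ge s$. Finally, the *critical period* $c$ is the first $j\in\{i,\dots,t\}$ with $d_{ij}>(j-i+1)L$, or $t+1$ if there is none.

**Theorem 1 (criterion of Okhrin and Richter).** *Let $s$ be feasible. Plan (6) is an optimal solution of (4) if and only if $s\le c$ and*

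$$
L\le d_{it}-k_{s-1}L-K_{s+1}U<U.
\tag{7}
$$

*In that case it minimizes every inventory simultaneously and is the only optimal solution.*

The proof merely counts lots. It also shows that $s\le c$ holds for every feasible $s$.

**Note.** If (4) is relaxed to allow zero inventories before $s$, the theorem and its proof remain valid with $m_j=\lceil d_{ij}/L\rceil$. The original $m_j$ cannot be kept in that case. For $L=2$, $U=3$, $d=(2,1,3)$, $i=1$ and $s=t=3$, the plan $(2,2,2)$ satisfies the relaxed constraints, and both $s\le c$ and (7) hold. Yet the original $m_j$ give $\hat X_1=4>U$.

## 5 The Algorithm

We choose a finite set $S_j$ of levels for each period and find the cheapest way through these sets. Let $S_0=\{0\}$. For $j\ge 1$, Lemma 1 allows us to take

$$
S_j=G\cap[D_j,D_T].
\tag{8a}
$$

With Lemma 2 we may instead take

$$
S_j=\{D_i+kM:\ 0\le i\le T,\ k\in\mathbb Z,\ M\in\{L,U\}\}\cap[R_j,R_j+4L).
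\tag{8b}
$$

Set $F_0(0)=0$ and, for $p\in S_j$,

$$
F_j(p)=p-D_j+\min\Bigl\{F_{j-1}(p),\ \min_{q\in S_{j-1}\cap[p-U,\,p-L]}F_{j-1}(q)\Bigr\}.
\tag{9}
$$

Here $F_{j-1}=+\infty$ outside $S_{j-1}$, and an empty minimum is $+\infty$. The two alternatives correspond to an idle period and to a lot of size $p-q$.

As $p$ grows, the window $[p-U,p-L]$ moves to the right. Its minimum can therefore be maintained in a double-ended queue. This technique is standard (see Lemire, 2006, and, for a related use in lot sizing, Shaw and Wagelmans, 1998). The whole procedure is as follows.

**Step 1:** List each $S_j$ in increasing order.

**Step 2:** For $j=1,\dots,T$, start with an empty queue and scan $p\in S_j$ in increasing order. For each $p$:

- (i) Take the unread $q\in S_{j-1}$ with $q\le p-L$ in increasing order. For each of them, delete entries from the back of the queue while their $F_{j-1}$-value is at least $F_{j-1}(q)$, and then append $q$.
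- (ii) Delete entries smaller than $p-U$ from the front.
- (iii) Evaluate (9), using the front entry for the inner minimum ($+\infty$ if the queue is empty). If $F_j(p)$ is finite, record a minimizing predecessor.

**Step 3:** If $F_T(D_T)=+\infty$, report that (1) is unsolvable. Otherwise trace the predecessors back from $P_T=D_T$ and return $X_j=P_j-P_{j-1}$.

**Theorem 2 (exact solution of (1)).** *For all $d_1,\dots,d_T\ge0$ and $0<L\le U$, the algorithm returns an optimal plan for (1) or correctly reports that no feasible plan exists. It takes*

*(a) $O(T^3)$ operations with the sets (8a);*

*(b) $O(T^2)$ operations with the sets (8b).*

## 6 Numerical Example

Let $L=5$, $U=8$ and $d=(4,2,1,8)$, so that $(D_1,\dots,D_4)=(4,6,7,15)$. Table 1 shows recursion (9) on the sets (8a).

*Table 1: Values $F_j(p)$. Blank entries lie outside $S_j$.*

| $p$ | 4 | 5 | 6 | 7 | 9 | 10 | 11 | 12 | 14 | 15 |
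|---|---|---|---|---|---|---|---|---|---|---|
| $F_1$ | ∞ | 1 | 2 | **3** | ∞ | ∞ | ∞ | ∞ | ∞ | ∞ |
| $F_2$ | | | 2 | **4** | ∞ | 5 | 6 | 7 | 10 | 12 |
| $F_3$ | | | | **4** | ∞ | 8 | 6 | 7 | 9 | 12 |
| $F_4$ | | | | | | | | | | **4** |

The bold entries give the levels $(7,7,7,15)$ and the optimal plan $X=(7,0,0,8)$, with total inventory 4. Starting with a minimum lot is cheaper in the first period, but it forces another lot in the second and leads to a total of at least 8.

## 7 Conclusions

For the inventory-minimizing CLSP with constant capacity and constant MOQ, every optimal level is a cumulative demand plus a multiple of $L$ or minus a multiple of $U$. This fact and a standard recursion give the $O(T^3)$ bound. Solvability conditions, minimal sub-problems, switching periods and lot numbers are not needed for it. Optimal levels also stay within $4L$ of the levels forced by demand and capacity, which reduces the bound to $O(T^2)$. Both are worst-case bounds, and we have not compared running times experimentally.

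## Appendix

**Proof of Lemma 1.** If $I_j=0$, then $P_j=D_j\in G$. Otherwise let $i<j<t$ be the nearest periods on either side with $I_i=I_t=0$. If every lot in periods $i+1,\dots,j$ equals $L$, then $P_j=D_i+kL\in G$, where $k$ is the number of these lots. Likewise, if every lot in periods $j+1,\dots,t$ equals $U$, then $P_j=D_t-kU\in G$.

In the remaining case there are periods $i<a\le j<b\le t$ with $X_a>L$ and $L\le X_b<U$. Move

$$
\varepsilon=\min\{X_a-L,\ U-X_b,\ I_a,\dots,I_{b-1}\}>0
$$

units of production from $a$ to $b$. The plan stays feasible and its total inventory falls by $(b-a)\varepsilon$, contradicting optimality. □

**Proof of Lemma 2.** We have $P_T=R_T$ and $P_{j-1}\ge\max\{D_{j-1},P_j-U\}$, so backward induction gives $P_j\ge R_j$.

Suppose that the upper bound fails, and let $a$ be the first period with $P_a\ge R_a+4L$. Then $0<a<T$, and $X_a>0$ because $R$ is non-decreasing. Let $b$ be the first period after $a$ with $P_b<R_b+2L$. It exists because $P_T=R_T$.

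Remove $\delta$ units from period $a$, where $\delta=X_a$ if $X_a<2L$ and $\delta=L$ otherwise. The remaining quantity lies in $\{0\}\cup[L,U]$, while $\delta\in[L,U]$ and $\delta<2L$. If one of the periods $a+1,\dots,b$ is idle, produce the $\delta$ units there. If none is idle, distribute them among the lots of these periods. This is possible because, by (3), their spare capacity is

$$
(b-a)U-(P_b-P_a)\ \ge\ (P_a-R_a)-(P_b-R_b)\ >\ 2L\ >\ \delta.
$$

In both cases only the levels $P_a,\dots,P_{b-1}$ can change. None rises, each falls by at most $\delta$, and $P_a$ falls by exactly $\delta$. These levels satisfied $P_j\ge R_j+2L>D_j+\delta$, so the new plan is feasible. Its total inventory is smaller, contradicting optimality. □

**Proof of Theorem 1.** Take any plan satisfying (4); one exists because $s$ is feasible. For $j>s$, let $N_j$ be its number of lots in periods $j,\dots,t$, with $N_{t+1}=0$. Then $N_j\le N_{j+1}+1$ and $N_jU=d_{jt}-I_{j-1}\le d_{jt}$. Backward induction in (5) gives $N_j\le K_j$.

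For $i\le j<s$, let $n_j$ be the number of lots in periods $i,\dots,j$. The constraint on $I_j=n_jL-d_{ij}$ is equivalent to $n_j\ge m_j$. Moreover, $n_j\ge n_{j+1}-1$ for $j<s-1$, and if $s>i$, then

$$
n_{s-1}L=d_{it}-N_{s+1}U-X_s>d_{it}-(K_{s+1}+1)U.
$$

Backward induction in (5) gives $n_j\ge k_j$.

The two comparisons show that $I_j\ge\hat I_j$ for all $j$. Hence (6) is optimal if and only if it is feasible. It is then the only optimum, because inventories determine the plan.

It remains to decide when (6) is feasible. Its inventories satisfy (4), since $k_j\ge m_j$ and $K_jU\le d_{jt}$. As $m_j$ is non-decreasing and $d_{jt}$ is non-increasing in $j$, (5) gives $k_j-k_{j-1}\in\{0,1\}$ for $i<j<s$ and $K_j-K_{j+1}\in\{0,1\}$ for $j>s$. If $s>i$, we also have $0\le k_i\le n_i\le1$. The only constraint left is $L\le\hat X_s<U$, which is (7). Finally, $d_{ij}\le n_jL\le(j-i+1)L$ for all $i\le j<s$, so $s\le c$ holds in any case. □

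**Proof of Theorem 2.** By induction on $j$, recursion (9) gives the least value of $\sum_{r=1}^{j}(P_r-D_r)$ over all sequences $P_0=0,P_1,\dots,P_j=p$ with $P_r\in S_r$ and increments in $\{0\}\cup[L,U]$. Since $S_r\subset[D_r,\infty)$, every such sequence ending with $P_T=D_T$ satisfies (2). Conversely, every optimal plan is such a sequence, by Lemma 1 for (8a) and by Lemmas 1 and 2 for (8b). Thus $F_T(D_T)$ is the optimal value of (1), or $+\infty$ if (1) is unsolvable.

In Step 2, an entry deleted from the front never returns to the window. An entry deleted from the back is superseded by a larger level whose value is no greater and which stays in the window at least as long. Values increase along the queue, so the front entry attains the inner minimum in (9). Each element of $S_{j-1}$ is appended and deleted at most once, and the values $F_{j-1}(p)$ are found by one further scan of $S_{j-1}$. Period $j$ therefore takes $O(|S_{j-1}|+|S_j|)$ operations. Step 3 takes $O(T)$.

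(a) The set $G$ has at most $2(T+1)^2$ elements and is sorted once in $O(T^2\log T)$ operations. Listing and processing each $S_j$ then takes $O(T^2)$ operations, for a total of $O(T^3)$.

(b) The set (8b) is drawn from $2(T+1)$ arithmetic progressions with step at least $L$. Each has at most four points in $[R_j,R_j+4L)$, so $|S_j|\le8(T+1)$ and Step 2 takes $O(T^2)$ operations.

For Step 1, sort the remainders $D_i-M\lfloor D_i/M\rfloor$ once for each $M\in\{L,U\}$. The interval $[R_j,R_j+4L)$ is covered by the five consecutive blocks $[kM,(k+1)M)$ that begin with $k=\lfloor R_j/M\rfloor$. Adding $kM$ to the sorted remainders lists the points of each block in order. Merging the two resulting lists, and discarding duplicates and points outside the interval, gives $S_j$ in $O(T)$ operations. The total is $O(T^2)$. □
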